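# Short Proofs of Optimality and Convergence for Bayesian Thurstone-Mosteller Ranking via Reflection and Translation

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the Thurstone-Mosteller (TM) model with a Gaussian prior, the posterior of the item scores is unified skew-normal (SUN). A recent manuscript builds a ranking method on this fact. Its main theorem states that, under a non-symmetric condition, the posterior mean and the posterior pairwise probability order two items in the same way, so that sorting the mean maximizes the expected Kendall's τ. Its second theorem states that the estimated ranking converges to the true one. The original proofs use a smoothing parameter, SUN generating functions and the Bernstein–von Mises theorem. We prove both theorems in full without these tools. The first follows by reflecting a univariate density about zero. The second follows by translating the scores on one side of a cut, which bounds the posterior probability of a wrong order by finitely many likelihood ratios. This argument gives almost sure convergence, needs no asymptotic normality, and extends to active sampling.

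**Keywords:** Thurstone-Mosteller model, pairwise comparisons, Kendall's τ, posterior consistency, log-concavity, active ranking.

## 1 Introduction

Rankings in games, crowdsourcing and quality assessment are often inferred from noisy comparisons of two items at a time (Thurstone [1927], Chen et al. [2016]). A Bayesian method would ideally report the ranking with the largest posterior expected Kendall's τ. One then wants to know when that ranking can be found by sorting, and whether it is eventually correct.

Author One et al. [n.d.], which we call the *source paper*, answer both questions for the TM model. Their Theorem 1 says that the posterior mean of $\theta_i-\theta_j$ has the sign of $\Pr(\theta_i>\theta_j\mid\text{data})-\frac12$ under a non-symmetric condition. The proof replaces an indicator by $\Phi(M(\theta_i-\theta_j))$ and evaluates its expectation through an enlarged SUN law. It then differentiates at $M=0$ using a cumulant generating function, and finally lets $M\to\infty$. With its supporting results, it occupies Eqs. (44)–(75) and (86)–(90) there. Their Theorem 2, on convergence, appeals to the Bernstein–von Mises theorem and to asymptotic normality of the maximum likelihood estimator (MLE).

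Both proofs evaluate or approximate posterior integrals. It is enough to compare the posterior density with a copy of itself: a reflected copy for Theorem 1, and a translated copy for Theorem 2. The smallest case shows how the translation works.

**Example 1.** *Let $N=2$, and suppose the true value of $X=\theta_1-\theta_2$ is $-\delta<0$. The posterior density $p$ of $X$ is log-concave, so $p(x)/p(x-\delta)\le p(0)/p(-\delta)$ for $x\ge0$. Multiplying by $p(x-\delta)$ and integrating gives*

$$\Pr(X\ge0\mid\text{data})\le p(0)/p(-\delta).$$

*The normalizing constant has cancelled. What remains is a constant times one likelihood ratio, with the true parameter in the denominator.*

**Contributions.**

- We prove Theorem 1 of the source paper under its exact hypothesis, with no auxiliary lemma and no SUN identity.
- We prove its Theorem 2 from one deterministic inequality. The convergence is almost sure, and the assumption of asymptotic normality is dropped.
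- From the same inequality we obtain an exponential error bound and a convergence criterion for active sampling.

**Organization.** Section 2 discusses earlier work. Section 3 sets up the model and states the two theorems. Section 4 treats active sampling, and Section 5 concludes. Appendix A contains all proofs.

## 2 Related Work

**Skew-Normal Posteriors and the Sign of the Mean.** Durante [2019] showed that probit posteriors with Gaussian priors belong to the SUN family of Arellano-Valle and Azzalini [2006], and Benavoli et al. [2020] extended this to preference data. The underlying latent Gaussian representation is standard (Albert and Chib [1993]). Comparing a distribution with its mirror image is a classical way to order means and medians (van Zwet [1979]). The closest argument is in the source paper itself: its Eq. (72) folds the posterior mean onto the positive half-line, and its Lemma 6 shows that the folded integrand has one sign.

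**In This Paper,** we keep those two steps and reprove them. Our observation is that the pairwise probability folds in the same way, which finishes the proof at once. The parameter $M$ becomes unnecessary, as do Lemmas 1–5, Proposition 1 and Appendix B.1 of the source paper. We know of no other proof of Theorem 1.

**Consistency in Pairwise Ranking.** Classical proofs of posterior consistency for i.i.d. data control the likelihood over the whole wrong region and bound the normalizing constant from below (Freedman [1963], Schwartz [1965]). For the Bradley-Terry model with adaptive pairs, Jayasinghe et al. [2026] prove posterior consistency and a Bernstein–von Mises theorem, meeting their conditions through $\varepsilon$-greedy exploration. He et al. [2026] prove strong consistency for a policy that keeps the probability of every pair bounded away from zero. For the MLE in log-concave comparison models, Han et al. [2020] chain over sets of items with extreme estimation errors.

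**In Contrast,** our argument needs no uniform law of large numbers, no estimate of the normalizing constant and no normal approximation. Several of its ideas have precedents. Grouping items by their errors is in the spirit of Han et al. [2020]. Bounding a probability by modifying the configuration on one side of a boundary goes back to Peierls [1936]. The obstruction to existence of the MLE that we use is that of Zermelo [1929] and Ford [1957], and treating likelihood ratios as martingales is classical (Doob [1953]). We have not seen Lemma 1 below stated for ranking posteriors.

## 3 Bayesian Ranking by Comparison of Densities

We describe the model in Sec. 3.1, optimality in Sec. 3.2 and convergence in Sec. 3.3. Condition 1, Theorems 1 and 2, and Corollary 1 carry the same numbers as in the source paper.

### 3.1 Basic Setup

There are $N\ge2$ items with scores $\theta\in\mathbb R^N$. At time $t$, distinct items $i_t$ and $j_t$ are compared. The outcome is $y_t=1$ if $i_t$ wins and $y_t=-1$ otherwise. Given the pair and the past, the outcome $y$ has probability $\Phi(y(\theta_{i_t}-\theta_{j_t})/\sqrt2)$, where $\Phi$ and $\phi$ denote the standard normal distribution function and density. With the prior $\mathcal N_N(0,I_N)$, the posterior $\Pi_T$ has density proportional to

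$$q_T(\theta)=e^{-\|\theta\|^2/2}L_T(\theta),\qquad L_T(\theta)=\prod_{t=1}^T\Phi\!\left(\frac{y_t(\theta_{i_t}-\theta_{j_t})}{\sqrt2}\right).\tag{1}$$

Let $\mu_T$ be its mean, and put $\mathrm{Pred}_T(i>j)=\Pi_T(\theta_i>\theta_j)$. Ties have probability zero, so $\mathrm{Pred}_T(i>j)+\mathrm{Pred}_T(j>i)=1$ for $i\ne j$.

A ranking is a permutation $\pi$ of $\{1,\dots,N\}$, with larger values for better items. Maximizing the posterior expected Kendall's τ means maximizing the expected number of correctly ordered pairs,

$$C_T(\pi)=\sum_{\pi(i)>\pi(j)}\mathrm{Pred}_T(i>j).$$

The *SUN ranking* $\pi_T$ (Algorithm 2 of the source paper) is built as follows. Among the items not yet ranked, choose an item $i$ with $\mathrm{Pred}_T(i>k)\ge\frac12$ for every other such item $k$. Give it the highest unused rank, and repeat. If at some stage no item qualifies, return a ranking that sorts $\mu_T$ instead.

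### 3.2 Optimality of the Posterior Mean Ranking

Let $e_1,\dots,e_N$ be the standard basis, and let $D_T$ be the $T\times N$ matrix with rows $y_t(e_{i_t}-e_{j_t})^\top/\sqrt2$. For a pair $i\ne j$, define

$$\Gamma_T=\frac{D_TD_T^\top+I_T}{2},\qquad d=\frac{D_T(e_i-e_j)}{\sqrt2},\qquad g(s)=\Phi_T\!\left(\frac{s\,d}{2};\ \Gamma_T-\frac{dd^\top}{2}\right),$$

where $\Phi_T(\cdot\,;\Sigma)$ is the distribution function of $\mathcal N_T(0,\Sigma)$. The source paper writes $\Delta_T(ij)^\top$ for $d$. Its non-symmetric condition reads as follows.

**Condition 1.** *If $d\ne0$, then $g(s)\ne g(-s)$ for every $s>0$.*

**Theorem 1.** *For any data and any pair $(i,j)$ satisfying Condition 1,*

$$\operatorname{sign}(\mu_{T,i}-\mu_{T,j})=\operatorname{sign}\!\left(\mathrm{Pred}_T(i>j)-\tfrac12\right).$$

**Corollary 1.** *If every pair satisfies Condition 1, then every ranking that sorts $\mu_T$ maximizes $C_T$.*

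Both are proved in A.1. The two quantities in Theorem 1 turn out to be integrals of the same function against positive weights, and Condition 1 prevents that function from changing sign.

### 3.3 Convergence of the SUN Ranking

Let $\theta^*$ be the true score vector. As in the source paper, its coordinates are distinct, so it determines a ranking $\pi^*$. The score vectors that get some pair wrong form the set

$$B=\{\theta:\ \theta_i\le\theta_j\text{ for some }i,j\text{ with }\theta_i^*>\theta_j^*\}.$$

A *cut* is a nonempty proper subset $S$ of the items. A pair *crosses* $S$ if exactly one of its members lies in $S$. Put

$$\delta=\frac{\min_{i\ne j}|\theta_i^*-\theta_j^*|}{N-1},\qquad v_S=\delta\left(\mathbf 1_S-\frac{|S|}{N}\mathbf 1\right),\qquad \Lambda_T(S)=\frac{L_T(\theta^*+v_S)}{L_T(\theta^*)},$$

where $\mathbf 1_S$ is the indicator vector of $S$ and $\mathbf 1$ is the all-ones vector. Adding $v_S$ raises the items in $S$ by $\delta$ relative to the others and preserves the sum of the scores. Example 1 now extends to any $N$.

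**Lemma 1.** *For any data,*

$$\Pi_T(B)\le\sum_S\frac{q_T(\theta^*+v_S)}{q_T(\theta^*)}=\sum_S c_S\,\Lambda_T(S),\tag{2}$$

*where $S$ runs over all cuts and $c_S=e^{(\|\theta^*\|^2-\|\theta^*+v_S\|^2)/2}$ does not depend on the data.*

The proof is in A.2.

The source paper states its convergence theorem for i.i.d. samples. We allow any *offline* design: the sequence of pairs is fixed or random and, given this sequence, the outcomes are independent and follow the TM model at $\theta^*$. This includes i.i.d. pairs.

The MLE maximizes $L_T$ subject to $\theta_r=0$ for a reference item $r$. Its consistency presupposes that, with probability tending to one, the set of maximizers is nonempty and bounded; the source paper takes it to be a single point. We use nothing else about the MLE.

**Theorem 2.** *Suppose the design is offline and the MLE is consistent. Then, almost surely, $\pi_T=\pi^*$ for all sufficiently large $T$.*

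The proof is in A.3. For i.i.d. pairs, Lemma 1 also gives a rate.

**Proposition 1.** *Suppose the design is offline, the pairs are i.i.d., and each cut is crossed with positive probability. Then $\rho_S:=\mathbb E\sqrt{\Lambda_1(S)}<1$ for every cut $S$, and*

$$\Pr(\pi_T\ne\pi^*)\le\sum_S\sqrt{2c_S}\,\rho_S^{\,T}.$$

The proof is in A.4.

## 4 Bayesian Active Sampling

In active sampling, each pair is chosen from the earlier data, possibly with independent randomization. The selection probabilities do not involve $\theta$, so the posterior is still given by (1). Since Lemma 1 holds for every data set, it applies unchanged.

**Proposition 2.** *Under any active sampling policy, almost surely on the event that every cut is crossed infinitely often, $\pi_T=\pi^*$ for all sufficiently large $T$.*

The proof is in A.3. The event says that the pairs compared infinitely often form a connected graph on the $N$ items. No lower bound on their sampling frequencies is required.

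## 5 Conclusions and Discussions

Neither guarantee for the SUN ranking requires computing with the SUN distribution. Optimality follows from a reflection of the posterior density, and convergence from a translation.

We do not determine which data sets satisfy Condition 1. Nor do we prove that the knowledge gradient policy of the source paper crosses every cut infinitely often. By Proposition 2, that property would suffice for its convergence.

## Appendix A Proofs

Beyond elementary calculus and probability, we use two textbook facts. Uncorrelated jointly Gaussian vectors are independent. A nonnegative martingale converges almost surely to a finite limit (Doob [1953]).

### A.1 Proof of Theorem 1 and Corollary 1 by Reflection

*Proof of Theorem 1.* We first identify the posterior density of $X=\theta_i-\theta_j$. Take independent $\theta\sim\mathcal N_N(0,I_N)$ and $\varepsilon\sim\mathcal N_T(0,I_T)$, and set $W=(D_T\theta+\varepsilon)/\sqrt2$. With inequalities read coordinatewise, $\Pr(W>0\mid\theta)=L_T(\theta)$. Hence $\Pi_T$ is the law of $\theta$ given $W>0$.

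We have $\operatorname{Var}X=2$, $\operatorname{Cov}(W,X)=d$ and $\operatorname{Cov}(W)=\Gamma_T$. So the centered Gaussian vector $R=Xd/2-W$ is independent of $X$ and has covariance $\Gamma_T-dd^\top/2$. It has a density, being the sum of $-\varepsilon/\sqrt2$ and an independent vector. Therefore $g$ is continuous, and

$$\Pr(W>0\mid X=s)=\Pr(R<sd/2)=g(s).$$

By Bayes' rule, the posterior density of $X$ is $p(s)=c\,e^{-s^2/4}g(s)$ for some $c>0$.

Now put $h(s)=p(s)-p(-s)=c\,e^{-s^2/4}\,(g(s)-g(-s))$. Reflecting the negative half-line onto the positive one gives

$$\mu_{T,i}-\mu_{T,j}=\int_0^\infty s\,h(s)\,\mathrm ds,\qquad \mathrm{Pred}_T(i>j)-\frac12=\frac12\int_0^\infty h(s)\,\mathrm ds.$$

If $d=0$, then $h\equiv0$ and both integrals vanish. Otherwise $h$ is continuous and, by Condition 1, has no zero in $(0,\infty)$. It therefore has one sign there, and both integrals have that sign. □

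*Proof of Corollary 1.* Let $\pi$ sort $\mu_T$. If $\pi(i)>\pi(j)$, then $\mu_{T,i}\ge\mu_{T,j}$, so $\mathrm{Pred}_T(i>j)\ge\frac12$ by Theorem 1. Each unordered pair thus contributes the larger of its two possible values to $C_T(\pi)$. □

### A.2 Proof of Lemma 1 by Translation

*Proof.* If $\theta\in B$, then two coordinates of $\theta-\theta^*$ differ by at least $(N-1)\delta$. One of the $N-1$ gaps between its sorted coordinates is therefore at least $\delta$. Taking $S$ to be the items above that gap shows that $B$ is covered by the sets

$$G_S=\{\theta:\ \theta_a-\theta_b\ge\theta_a^*-\theta_b^*+\delta\ \text{ for all }a\in S,\ b\notin S\}.$$

The function $\Phi$ is log-concave, because the reciprocal of $(\log\Phi)'$ is $\Phi(x)/\phi(x)=\int_0^\infty e^{xu-u^2/2}\,\mathrm du$, which increases in $x$. Also,

$$N\|\theta\|^2=\Big(\sum_k\theta_k\Big)^2+\sum_{a<b}(\theta_a-\theta_b)^2.$$

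By (1), $q_T$ is thus a positive function of $\sum_k\theta_k$ times a product of factors $f(\theta_a-\theta_b)$, where each $f$ is positive and log-concave.

Fix $S$ and $\theta\in G_S$. Translation by $\pm v_S$ changes only the factors whose pair crosses $S$. Write each of these with $a\in S$ and $b\notin S$, replacing $f(x)$ by $f(-x)$ if needed. Put $x=\theta_a-\theta_b$ and $x^*=\theta_a^*-\theta_b^*$. Since $x-\delta\ge x^*$, concavity of $\log f$ gives

$$\frac{f(x)}{f(x-\delta)}\le\frac{f(x^*+\delta)}{f(x^*)}.$$

Multiplying over these factors, we obtain

$$q_T(\theta)\le\frac{q_T(\theta^*+v_S)}{q_T(\theta^*)}\;q_T(\theta-v_S)\qquad(\theta\in G_S).$$

The integral of $q_T(\theta-v_S)$ over $G_S$ is at most $\int_{\mathbb R^N}q_T$. Hence $\Pi_T(G_S)\le q_T(\theta^*+v_S)/q_T(\theta^*)$, and summing over $S$ proves (2). □

### A.3 Proof of Theorem 2 and Proposition 2 for the Convergence of the Ranking

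*Proof of Theorem 2.*

*Step 1: almost surely, every cut is crossed infinitely often.* Suppose that some cut $S$ is crossed only finitely often with positive probability. Given the pairs, any finite pattern of outcomes has positive probability. So, with positive probability, every comparison crossing $S$ is won by its member in $S$.

On this event, $L_T(\theta+v_S)\ge L_T(\theta)$ for all $T$ and $\theta$. Also, $L_T$ is unchanged by adding multiples of $\mathbf 1$. Adding the nonzero vector $v_S-(v_S)_r\mathbf 1$ therefore takes any maximizer with $\theta_r=0$ to another. The set of maximizers is then empty or unbounded for every $T$, contradicting consistency of the MLE.

*Step 2: almost surely, $\Lambda_T(S)\to0$ if $S$ is crossed infinitely often.* Given the past and the $t$-th pair, let $P$ and $Q$ be the laws of $y_t$ under $\theta^*$ and $\theta^*+v_S$. The ratio $\Lambda_t(S)/\Lambda_{t-1}(S)=Q(y_t)/P(y_t)$ has conditional mean $\sum_yQ(y)=1$. So $\Lambda_T(S)$ is a nonnegative martingale, and it has a finite limit almost surely.

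If the limit is positive, these ratios tend to $1$. But whenever $S$ is crossed, the ratio is one of the finitely many numbers

$$\frac{\Phi\big((\theta_a^*-\theta_b^*\pm\delta)/\sqrt2\big)}{\Phi\big((\theta_a^*-\theta_b^*)/\sqrt2\big)},\qquad a\ne b,$$

none of which equals $1$. Infinitely many crossings therefore force the limit to be $0$.

*Step 3: conclusion.* By Lemma 1, $\Pi_T(B)<\frac12$ for all large $T$. For any such $T$, we have $\mathrm{Pred}_T(i>j)>\frac12>\mathrm{Pred}_T(j>i)$ whenever $\theta_i^*>\theta_j^*$. At each stage of the SUN ranking, exactly one item then qualifies, namely the remaining item with the largest true score. Hence $\pi_T=\pi^*$. □

*Proof of Proposition 2.* Steps 2 and 3 do not use the offline assumption, and the stated event takes the place of Step 1. □

### A.4 Proof of Proposition 1 for the Error Bound

*Proof.* The variable $\Lambda_1(S)$ has mean $1$ and differs from $1$ with positive probability. Strict concavity of the square root gives $\rho_S<1$.

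By Step 3 above and Lemma 1, $\pi_T\ne\pi^*$ implies $1\le\sum_S2c_S\Lambda_T(S)$, and hence $1\le\sum_S\sqrt{2c_S\Lambda_T(S)}$. Independence gives $\mathbb E\sqrt{\Lambda_T(S)}=\rho_S^{\,T}$, so Markov's inequality yields the bound. □

## References

J. H. Albert and S. Chib. Bayesian analysis of binary and polychotomous response data. *Journal of the American Statistical Association*, 88:669–679, 1993.

R. B. Arellano-Valle and A. Azzalini. On the unification of families of skew-normal distributions. *Scandinavian Journal of Statistics*, 33:561–574, 2006.

Author One, Author Two, and Author Three. Conjugate Bayesian online ranking for Thurstone-Mosteller model via unified skew-normal distributions. Anonymized manuscript, n.d.

A. Benavoli, D. Azzimonti, and D. Piga. Preferential Bayesian optimisation with skew Gaussian processes. arXiv:2008.06677, 2020.

X. Chen, K. Jiao, and Q. Lin. Bayesian decision process for cost-efficient dynamic ranking via crowdsourcing. *Journal of Machine Learning Research*, 17:7617–7656, 2016.

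J. L. Doob. *Stochastic Processes*. Wiley, 1953.

D. Durante. Conjugate Bayes for probit regression via unified skew-normal distributions. *Biometrika*, 106:765–779, 2019.

L. R. Ford, Jr. Solution of a ranking problem from binary comparisons. *American Mathematical Monthly*, 64(8, part 2):28–33, 1957.

D. A. Freedman. On the asymptotic behavior of Bayes' estimates in the discrete case. *Annals of Mathematical Statistics*, 34:1386–1403, 1963.

R. Han, Y. Xu, and K. Chen. A general pairwise comparison model for extremely sparse networks. arXiv:2002.08853, 2020.

M. He, P. Liu, and W. W. Sun. Bayesian active ranking from pairwise comparisons: A unified framework for LLM leaderboards. arXiv:2612.36136, 2026.

S. Jayasinghe, S. Walton, A. Rahat, A. Gray, and C. Wheadon. Alternative strategies for active learning with Bayesian Bradley Terry model. arXiv:2610.29416, 2026.

R. Peierls. On Ising's model of ferromagnetism. *Proceedings of the Cambridge Philosophical Society*, 32:477–481, 1936.

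L. Schwartz. On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 4:10–26, 1965.

L. L. Thurstone. A law of comparative judgment. *Psychological Review*, 34:273–286, 1927.

W. R. van Zwet. Mean, median, mode II. *Statistica Neerlandica*, 33:1–5, 1979.

E. Zermelo. Die Berechnung der Turnier-Ergebnisse als ein Maximumproblem der Wahrscheinlichkeitsrechnung. *Mathematische Zeitschrift*, 29:436–460, 1929.
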